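# Good Decisions from Bad Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benade, Kahng and Procaccia aggregate noisy rankings by minimizing the average error over all ground truths that are compatible with an estimate of the noise. Their experiments suggest that overestimates do little harm, but the known guarantees deteriorate as the estimate grows. We ask whether the error of this rule is bounded in terms of the *actual* noise $t$ alone. For the Kendall tau distance it is, for every profile and every estimate that neither excludes nor admits all rankings. The output ranking is within distance $O(1+t)$ of the truth. The winner has true position less than $2t+2$, which is tight up to an additive 1. Under the footrule, maximum displacement and Cayley distances, by contrast, the winner can be arbitrarily bad while $t$ is arbitrarily small. Our method also shows that the Bayes-optimal ranking of the Mallows model is a constant-factor approximation to the Kemeny ranking at every value of the dispersion parameter.

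## 1 INTRODUCTION

Some votes are held to settle a matter of fact: the alternatives have a true order, and each ballot is an imperfect report of it. The classical treatment, which goes back to Condorcet, fixes a probabilistic model of the mistakes and infers the order from the ballots [Young, 1988].

Procaccia, Shah and Zick [2016] dispense with the model. They take a bound $s$ on the average distance between the votes and the truth, and call a ranking *feasible* if it respects this bound. Their rule, MAX, minimizes the largest error over the feasible rankings. Benade, Kahng and Procaccia [2017] propose the rule AVG, which minimizes the average error over the same set.

### 1.1 The Trouble with Estimates

The actual average error $t$ is unknown, so $s$ must be guessed. A guess below $t$ makes the truth infeasible, which is a reason to guess high. The main empirical finding of Benade et al. is that AVG tolerates high guesses better than MAX does.

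Existing theory does not explain this. For $s\ge t$, Procaccia et al. bound the error of the MAX ranking by $2s$; their bound of $4t$ applies to underestimates. Benade et al. show that the AVG ranking is at average distance at most $s$ from the feasible rankings, which puts it within $2s+t$ of the truth. Their $O(\sqrt s)$ bound for the Kendall tau winner concerns its average position over the feasible rankings, not its true position.

The Kemeny rule needs no estimate and is always within $2t$ of the truth. A user of AVG should therefore want to know whether a poor guess forfeits this kind of protection:

*Is the error of AVG bounded by a function of the actual noise, however much that noise is overestimated?*

When $s$ is much larger than $t$, a typical feasible ranking is far from the truth. A positive answer thus requires errors to cancel in the average, on every profile and at every threshold.

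### 1.2 Our Approach and Results

In Section 3 we prove our main theorem: under the Kendall tau (KT) distance, every AVG ranking is within $O(1+t)$ of the truth. The constant is independent of $s$ and of the numbers of voters and alternatives. We assume only that some ranking is feasible and some ranking is not.

In Section 4 we turn to winners and subsets. Under KT, every subset chosen by AVG contains an alternative of true position less than $2t+2$, and position $2t+1$ can be approached. MAX has no such guarantee. Neither does AVG under any of the other three metrics studied by Benade et al., including the footrule, which is always within a factor of two of KT.

In Section 5 we obtain similar guarantees for Bayesian decisions under the Mallows model, with arbitrary votes and an arbitrary dispersion parameter. Young [1988] and Procaccia, Reddi and Shah [2012] identify the most likely top alternative at the two extremes of this parameter, where it is a Kemeny or a Borda winner. Azari Soufiani, Parkes and Xia [2014] study the axiomatics and complexity of that rule. Coppersmith, Fleischer and Rudra [2010] show that the Borda ranking is a 5-approximation to Kemeny. We know of no earlier approximation guarantee that is uniform in the parameter.

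We borrow several standard tools: weighted covering [Dutta and Laslier, 1999], double counting of switchings, and the use of inversion tables to measure KT balls (see, e.g., Mao, Weed and Rigollet [2018]). The central step adapts the idea of a heat bath from statistical mechanics. We rearrange distant parts of a ranking to offset the cost of a local change.

## 2 PRELIMINARIES

The alternatives are $[m]=\{1,\dots,m\}$, named so that the true ranking $\sigma^*$ is the identity. We write $\tau(x)$ for the position of $x$ in a ranking $\tau$, and $x\succ y$ if $x$ is above $y$.

The KT distance counts the pairs that two rankings order differently. The footrule and maximum displacement distances are the sum and the maximum of $|\tau(x)-\tau'(x)|$ over $x$. The Cayley distance is the least number of exchanges of two alternatives that turns one ranking into the other. Except in Section 4.2, $d$ is the KT distance, and $M=\binom m2$ is its largest value. The distance to a profile or a set of rankings is the average distance to its members.

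Given a profile $\pi$ and an estimate $s$, put
$$H(\tau)=d(\pi,\tau),\qquad t=H(\sigma^*),\qquad B=\{\tau:H(\tau)\le s\}.$$
The estimate is *informative* if $0<|B|<m!$. In particular, every $s$ with $t\le s<M-t$ is informative.

An *AVG ranking* minimizes $d(\rho,B)$ over rankings $\rho$. The *loss* of a subset $Z$ in $\tau$ is $\min_{x\in Z}\tau(x)$. An *AVG subset* minimizes the average loss over $B$ among subsets of a given size $z\geq1$, and for $z=1$ we speak of an *AVG winner*. MAX is defined in the same way with maxima in place of averages. Our upper bounds hold however ties are broken.

Let $I(\tau)=d(\sigma^*,\tau)$ be the number of inversions of $\tau$. Let $\eta_{xy}$ be the fraction of votes that invert $\{x,y\}$, and let $\eta(x)=\sum_y\eta_{xy}$. Then $\sum_x\eta(x)=2t$, and
$$H(\tau)=t+I(\tau)-2\sum_{\{x,y\}\text{ inverted in }\tau}\eta_{xy}.$$
We use the following elementary facts.

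- **(F1)** $|H(\tau)-I(\tau)|\le t$, and an adjacent swap changes $H$ by at most 1.
- **(F2)** If $x<y$ and $x\succ y$ in $\tau$, then exchanging $x$ and $y$ raises $I$ by $2g+1$. Here $g$ counts the alternatives lying between them in both $\sigma^*$ and $\tau$. The change in $H$ differs from this by at most $2\eta(x)+2\eta(y)$.
- **(F3)** The extensions of a partial order are connected by adjacent swaps. So if none has $H\in(s,s+1]$, then all of them or none of them lie in $B$.
- **(F4)** The *inversion table*, $R_x=|\{y<x:x\succ y\}|$, is a bijection from rankings to $\prod_x\{0,\dots,x-1\}$, and $\sum_xR_x=I$.

As a point of comparison, the behavior of MAX is easy to determine.

**Proposition 2.1.** *If $t\le s<M-t$, every MAX ranking $\rho$ has $I(\rho)<2t+1$. If $s\ge t+m-1$, every alternative is a MAX winner.*

*Proof.* Walk from $\sigma^*$ along a shortest path to the reverse of $\rho$. Each step increases the distance from $\rho$ by 1, and the first $\lfloor s-t\rfloor$ steps stay in $B$. All of $B$ is within $s+t<M$ of $\sigma^*$, so the optimality of $\rho$ gives $I(\rho)+\lfloor s-t\rfloor\le s+t$. For the second claim, moving any alternative to the bottom of $\sigma^*$ gives a feasible ranking. □

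## 3 A GOOD RANKING, FROM ANY ESTIMATE

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every profile and every informative estimate, every AVG ranking $\rho$ satisfies $d(\rho,\sigma^*)\le C(1+t)$.*

The additive term is necessary. If $m\ge 3$, a tiny fraction of voters swap the top two alternatives, and $s=1$, then $B$ consists of two rankings and both are optimal.

Let $\mu$ be the uniform distribution on $B$. Say that $a$ *covers* $b$ if $\mu(a\succ b)>\mu(b\succ a)$ and, for every third alternative $c$,
$$\mu(a\succ c\succ b)\ge\mu(b\succ c\succ a).$$
The following standard observation holds for any distribution $\mu$.

**Lemma 3.2.** *If $a$ covers $b$, then $a\succ b$ in every ranking $\rho$ that minimizes $\mathbb E_{\tau\sim\mu}\,d(\rho,\tau)$.*

*Proof.* Otherwise, exchanging $a$ and $b$ in $\rho$ lowers the objective by
$$\mu(a\succ b)-\mu(b\succ a)+2\sum_c\big[\mu(a\succ c\succ b)-\mu(b\succ c\succ a)\big]>0,$$
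where $c$ ranges over the alternatives between them in $\rho$. □

We treat a pair $a<b$ in one of three ways, depending on the gap $b-a$.

### 3.1 Small Gaps

**Lemma 3.3.** *There is a set $T$ of at most $12t+4$ alternatives such that $a$ covers $b$ whenever $a<b$ and $a,b\notin T$.*

*Proof.* First put in $T$ the at most $8t$ alternatives with $\eta(x)\ge1/4$. For two other alternatives $a<b$, (F2) shows that exchanging them strictly lowers $H$ whenever $b\succ a$. The exchange therefore injects the feasible rankings with $b\succ a$ into those with $a\succ b$, and likewise with any $c$ in between. Hence $a$ covers $b$ unless $B$ is invariant under the exchange. In that case call the pair *tied*.

Suppose there are $j$ disjoint tied pairs. Since $s$ is informative, some $\tau\in B$ and $\tau'\notin B$ differ by an adjacent swap. Applying the same exchanges to both, we may assume that $\tau'$ orders all $j$ pairs correctly. Then $\tau$ orders at least $j-1$ of them correctly, and exchanging those gives $\tau''\in B$. By (F1) and (F2),
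$$s+t\ge I(\tau'')\ge I(\tau')+j-2>s-t+j-2.$$
So $j<2t+2$. Add to $T$ the members of a maximal family of disjoint tied pairs. □

### 3.2 Large Gaps

Set $u=\lfloor 8s/m\rfloor+1$.

**Lemma 3.4.** *At most $128t$ pairs with $b-a>96u$ have $\mu(b\succ a)>1/4$.*

*Proof.* We may assume $u\le m/4$, since otherwise no gap is this large. Then $s<m^2/32$.

Let $V(v)$ count the rankings with $I\le v$. We claim that $V(v-u)\le V(v)/2$ for all real $v\le s$. An inversion table with sum at most $v-u$ has at least $m/4$ indices $x>m/2$ with $R_x\le m/4$. Adding $u$ to any one of these entries gives a valid table with sum at most $v$. Each such table arises at most $s/u\le m/8$ times, which proves the claim.

For a nonempty set $S$ of alternatives, let $Y=\sum_{x\in S}R_x$. Replacing $R_x$ by $\lfloor R_x/2\rfloor$ for all $x\in S$ lowers $I$ by at least $Y/2$, and this map is at most $2^{|S|}$-to-one. By (F1), $I\le s+t$ on $B$, and $|B|\ge V(s-t)$. So for every integer $j\ge0$,
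$$\mu\big(Y\ge4t+2u(|S|+j)\big)\le\frac{2^{|S|}\,V\big(s-t-u(|S|+j)\big)}{|B|}\le2^{-j}.\tag{1}$$
It follows that $\mathbb EY\le4t+6u|S|$. Take $S=\{x:\mathbb ER_x>12u\}$. Then $6u|S|\le\mathbb EY/2$, so $\sum_{x\in S}\mathbb ER_x\le8t$. The same argument applies to the mirror-image table $L_x=|\{y>x:y\succ x\}|$.

If $a<b$ and $b\succ a$, then every $x$ with $a<x<b$ is below $b$ or above $a$, so $R_b+L_a\ge b-a$. For a pair as in the lemma, one of $\mathbb ER_b$ and $\mathbb EL_a$ therefore exceeds $(b-a)/8>12u$. In the first case $b\in S$ and $b-a<8\,\mathbb ER_b$, which allows at most $64t$ pairs. The second case is symmetric. □

### 3.3 Intermediate Gaps

Here the feasible rankings may be almost evenly divided on a pair, and we need the exact sign of the imbalance.

Fix $a<b$, let $k=b-a$, and call $x$ a *middle* alternative if $a<x<b$. For $\varepsilon\le1/200$, the pair is *$\varepsilon$-clean* if

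1. $\max\{1,\ t/m,\ \eta(a),\ \eta(b)\}\le\varepsilon k$, and
2. at most $k/10$ middle alternatives have $\eta(x)>k$.

Put $\Lambda=1536$.

**Lemma 3.5.** *There is an absolute constant $\varepsilon>0$ with the following property. If $4t\le s\le M/2$, the pair $a<b$ is $\varepsilon$-clean, and $k\le\Lambda s/m$, then $a$ covers $b$.*

Let $\Omega$ be the set of all rankings with $a\succ b$, or the set of all rankings with $a\succ c\succ b$ for a fixed $c$. For $\tau\in\Omega$, let $\bar\tau$ be $\tau$ with $a$ and $b$ exchanged. Let $g(\tau)$ count the middle alternatives ranked between $a$ and $b$. For a clean pair, (F2) gives
$$H(\bar\tau)-H(\tau)\ge2g(\tau)+1-4\varepsilon k.\tag{2}$$
Call $\tau\in\Omega$ *near* if $g(\tau)<2\varepsilon k$, and *far* if $g(\tau)\ge k/10$. The right side of (2) is positive unless $\tau$ is near, and it is at least $k/10$ if $\tau$ is far.

We need two auxiliary lemmas. The first turns each near ranking into many far ones.

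**Lemma 3.6.** *For an $\varepsilon$-clean pair, there is a bipartite graph between the near and far rankings in which near rankings have degree at least $k/2$, far rankings have degree at most $6\varepsilon k$, and $H$ changes by at most $5k$ along each edge.*

*Proof.* In a near ranking, choose a middle alternative $x$ with $\eta(x)\le k$ that is ranked above $a$ or below $b$. Exchange it with $a$ in the first case and with $b$ in the second. The result is in $\Omega$, and we draw an edge if it is far.

On each side, only the closest middle alternatives, fewer than $k/10$ of them, can fail to give a far ranking. So the degree is at least $k-1-2\varepsilon k-3k/10\ge k/2$. By (F2), $H$ changes by at most $2k+2k+2\varepsilon k\le5k$.

If $x$ was exchanged with $a$, then $x$ is now above $b$ with fewer than $2\varepsilon k$ middle alternatives in between. Given the far ranking, this leaves at most $2\varepsilon k+1\le3\varepsilon k$ choices for $x$. The same holds for exchanges with $b$. □

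The second lemma supplies moves that repair the change in $H$. Let $r\ge64$ be an integer and $\gamma=1/(4r^4)$. A ranking of $w$ alternatives is *mixed* if at least $\gamma w^2$ exchanges lower its number of inversions by at least $2\gamma w$, and at least $\gamma w^2$ exchanges raise it by at least $2\gamma w$.

**Lemma 3.7.** *If $w\ge r^2$, the fraction of rankings of $w$ alternatives that are not mixed is at most $(64/r)^{w/2}$.*

*Proof.* Generate the ranking from $w$ independent uniform points in the unit square, with one coordinate giving the position and the other the true order. Divide the square into an $r\times r$ grid. Call a cell *heavy* if it holds at least $w/(2r^2)$ points. The heavy cells together hold at least half of the points.

Suppose three heavy cells lie on a common diagonal of the grid. There are at least $\gamma w^2$ exchanges between points of the two outer cells. By (F2), each changes the number of inversions by at least $w/r^2$, with a sign determined by the direction of the diagonal.

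So if the ranking is not mixed, then in one of the two directions every diagonal has at most two heavy cells. Some set of at most $4r$ cells then holds at least half of the points. A union bound over sets of cells and sets of points gives probability at most $2^{r^2}2^w(4/r)^{w/2}\le(64/r)^{w/2}$. □

*Proof of Lemma 3.5.* Fix $r$ so large that $6e\Lambda(64/r)^{1/8}\le1/(8e)$. Then fix $\varepsilon$ so small that
$$12\varepsilon\,(17/\gamma)^{1200/\gamma}<1.$$
In particular, $\varepsilon\le\gamma^2/25600$ and $\varepsilon\le1/(4\Lambda)$. Since $m>k\ge1/\varepsilon$ and $k\le\Lambda s/m$, we have $s\ge4m$.

Let $w=\lfloor k/100\rfloor$, so that $w\ge k/200\ge r^2$, and let $J=[s-2w,s]$. Define
$$N_i=\big|\{\tau\text{ far}:\operatorname{dist}(H(\tau),J)\le i\gamma w\}\big|,\qquad X=\{\tau\in\Omega:\tau\notin B,\ \bar\tau\in B\}.$$
By (2), each ranking counted by $N_0$ has $\tau\in B$ and $\bar\tau\notin B$. It therefore suffices to prove $|X|<N_0$ for every choice of $\Omega$.

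*Step 1: $N_0$ is large.* Let $h=\lfloor s/(2m)\rfloor$, so that $s/(4m)\le h\le m/8$. Put $a$ first and $b$ last. Order the other $m-2$ alternatives so that all entries of their own inversion table are less than $h$. There are $h!\,h^{m-2-h}\ge(h/e)^{m-2}$ such rankings, and each has $H\le s/2+m+t\le s$.

Now reverse the $m-2$ inner positions by a fixed sequence of fewer than $m^2$ swaps of adjacent positions. Every ranking along the way is far. At the end,
$$H\ge\binom{m-2}2-\frac s2-t>s,$$
because $7s/4\le7M/8<\binom{m-2}2$. By (F1), at some stage $H\in(s-1,s]\subseteq J$. The stage and the ranking reached determine the starting ranking. Hence
$$N_0\ge\frac{(h/e)^{m-2}}{m^2}\ge\frac{(h/e)^m}{m^4}\ge\Big(\frac{s}{8em}\Big)^m.$$

*Step 2: Few rankings are frozen.* Divide the positions into $q=\lfloor m/w\rfloor$ *windows* of $w$ consecutive positions, ignoring any remainder. Note that $q\ge100$ and $qw\ge m/2$. A ranking is *frozen* if at least half of its windows are not mixed. Let $F$ be the set of frozen rankings with $H\le s+7k$.

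Group rankings into classes whose members differ only within windows. By Lemma 3.7 and the independence of the windows, the frozen fraction of each class is at most
$$2^q(64/r)^{wq/4}\le2^m(64/r)^{m/8}.$$
Every member of a class that meets $F$ has
$$I\le s+7k+t+mw/2\le5s/4+mk\le2\Lambda s.$$
By (F4), at most $\binom{\lfloor2\Lambda s\rfloor+m}{m}\le(3e\Lambda s/m)^m$ rankings satisfy this. The choice of $r$ now gives
$$|F|\le\big(6e\Lambda(64/r)^{1/8}s/m\big)^m\le N_0.$$

*Step 3: $N_i$ grows slowly.* Take a far ranking that is not frozen. At least $q/2-3\ge q/4$ of its windows are mixed and contain none of $a$, $b$ and (if it is specified) $c$. An exchange inside such a window leaves the ranking in $\Omega$ and far. At least $\gamma mw/8$ of these exchanges lower $I$ by at least $2\gamma w$.

At most $8t/(\gamma w)$ alternatives have $\eta(x)>\gamma w/4$. The number of exchanges within windows that involve one of them is at most
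$$8t/\gamma\le1600\,\varepsilon mw/\gamma\le\gamma mw/16.$$
Discard these. By (F1) and (F2), at least $\gamma mw/16$ exchanges remain, each lowering $H$ by an amount in $[\gamma w,2w]$. In the same way, at least $\gamma mw/16$ exchanges raise $H$ by such an amount.

Let $i_0=\lceil6k/(\gamma w)\rceil\le1200/\gamma$, and let $i<i_0$. Consider a ranking counted by $N_{i+1}$ but not by $N_i$. It has $H\le s+7k$. So either it lies in $F$, or it has $\gamma mw/16$ exchanges as above that move $H$ toward $J$. These cannot jump over $J$, which has length $2w$, so they lead to rankings counted by $N_i$. Every ranking admits at most $mw$ exchanges within windows. Therefore
$$N_{i+1}\le N_i+|F|+\frac{16}\gamma N_i\le\frac{17}\gamma N_i.$$

*Step 4: Conclusion.* By (2), each $\tau\in X$ is near and has $s<H(\tau)\le s+4\varepsilon k$. Its neighbors in the graph of Lemma 3.6 have $|H-s|\le6k$, so they are counted by $N_{i_0}$. Counting edges gives
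$$|X|\le12\varepsilon N_{i_0}\le12\varepsilon\,(17/\gamma)^{1200/\gamma}N_0<N_0.\qquad\square$$

### 3.4 Putting the Gaps Together

*Proof of Theorem 3.1.* Suppose first that $s>M/2$. Reversing a ranking replaces $H$ by $M-H$. So the reverses of the infeasible rankings form the set $B'=\{\tau:H(\tau)<M-s\}$, which is the feasible set of an informative estimate below $M/2$. For every $\rho$,
$$\sum_{\tau\in B}d(\rho,\tau)=\frac{m!\,M}2-|B'|M+\sum_{\tau\in B'}d(\rho,\tau).$$
Thus $B$ and $B'$ have the same AVG rankings, and we may assume $s\le M/2$.

If $s<4t$, then $I(\rho)\le d(\rho,B)+d(\sigma^*,B)\le2d(\sigma^*,B)\le10t$. So we may also assume $s\ge4t$.

Take $\varepsilon$ from Lemma 3.5. Call a pair $a<b$ with gap $k$ *exceptional* in any of the following cases.

- It has $k<1/\varepsilon$ and meets the set $T$ of Lemma 3.3. There are at most $2|T|/\varepsilon$ such pairs.
- It has $\varepsilon k<\max\{t/m,\eta(a),\eta(b)\}$. There are at most $t/\varepsilon+2\sum_x\eta(x)/\varepsilon=5t/\varepsilon$ such pairs.
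- It violates the second condition of cleanliness. Each $x$ is a middle alternative of fewer than $k$ pairs with gap $k$, so at most $10\,|\{x:\eta(x)>k\}|$ pairs with gap $k$ do this. Summing over $k$ gives at most $20t$.
- It is one of the at most $128t$ pairs in Lemma 3.4.

The number $P$ of exceptional pairs is thus $O(1+t)$.

Consider any other pair with $k\le96u$. If $k<1/\varepsilon$, then $a$ covers $b$ by Lemma 3.3. Otherwise the pair is clean and $k\le768s/m+96\le768s/m+k/2$, so $a$ covers $b$ by Lemma 3.5.

By Lemma 3.2, every non-exceptional pair inverted by $\rho$ therefore has $k>96u$, and hence $\mu(b\succ a)\le1/4$. Since $\rho$ is optimal,
$$0\ge d(\rho,B)-d(\sigma^*,B)=\sum_{a<b\text{ inverted in }\rho}\big[\mu(a\succ b)-\mu(b\succ a)\big]\ge\frac{I(\rho)-P}2-P.$$
We conclude that $I(\rho)\le3P$. □

## 4 GOOD ALTERNATIVES, FROM ANY ESTIMATE

We now bound the loss of an AVG subset in the true ranking. Here the four metrics behave very differently.

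### 4.1 The KT Distance

**Theorem 4.1.** *For every profile, every informative estimate and every subset size, every AVG subset contains an alternative of true position less than $2t+2$.*

Exchanging an inverted pair $a<b$ may remove only one inversion, which noise can outweigh. The next lemma replaces the exchange by a bijection that always removes $b-a$.

**Lemma 4.2.** *For $a<b$ and a position $p$, let*
$$E_p^-=\{\tau:\tau(b)\le p<\tau(a)\},\qquad E_p^+=\{\tau:\tau(a)\le p<\tau(b)\}.$$
*There is a bijection $E_p^-\to E_p^+$ that lowers $I$ by exactly $b-a$ and fixes the position of every alternative outside $\{a,\dots,b\}$.*

*Proof.* Let $k=b-a$. Fix the positions of the outside alternatives and the relative order of $a+1,\dots,b-1$. Number the remaining positions $0,\dots,k$ from the top and call them slots. A ranking is now determined by the slot $i$ of $a$ and the slot $j$ of $b$. Each outside alternative compares in the same way in $\sigma^*$ with all of $a,\dots,b$. So for some constant $I_0$,
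$$I=I_0+i-j-\mathbf 1[j<i].$$
If all slots are on one side of the cut at $p$, neither event occurs. Otherwise, let $h$ be the last slot at a position at most $p$. Then $E_p^-$ corresponds to $j\le h<i$, and $E_p^+$ to $i\le h<j$. The map $(i,j)\mapsto(h-j,\ k+h+1-i)$ is a bijection between these sets. It lowers $i-j$ by $k+1$, and hence lowers $I$ by $k$. □

*Proof of Theorem 4.1.* Suppose that $Z$ is optimal and $\min Z=k+1$, where $k\ge2t+1$. Go through $Z$ in increasing order, replacing each member $b$ by $a=b-k$. At each step, the other current members form a set $S$ disjoint from $\{a,\dots,b\}$.

Let $Q_p$ be the set of rankings with no member of $S$ in the top $p$ positions. The step lowers the total loss over $B$ by
$$\sum_p\big(|B\cap Q_p\cap E_p^+|-|B\cap Q_p\cap E_p^-|\big).$$
Lemma 4.2 gives a bijection from $Q_p\cap E_p^-$ to $Q_p\cap E_p^+$ that lowers $H$ by at least $k-2t\ge1$. So every term is nonnegative. Since $Z$ is optimal, every term at every step is zero. The bijections therefore preserve both membership and non-membership in $B$.

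Let $D^\pm=\bigcup_p(Q_p\cap E_p^\pm)$. Then $D^-$ consists of the rankings with $b$ above all of $S\cup\{a\}$, and $D^+$ of those with $a$ above all of $S\cup\{b\}$. No member of $D^-$ has $H\in(s,s+1]$, since it would be mapped into $B$. By (F3) and the bijections, $D^-\cup D^+$ is either contained in $B$ or disjoint from $B$. Call the step *inner* or *outer* accordingly.

The first step is inner. Otherwise $\sigma^*\in D^+$ is infeasible, so $s<t$ and every feasible ranking has $I<2t<k$. But inverting a pair with gap at least $k$ requires at least $k$ inversions. Hence $B\subseteq D^+$, which forces $B=\emptyset$.

The last step is outer. Otherwise the reverse of $\sigma^*$, which lies in $D^-$, is feasible. Then $s\ge M-t$, and every infeasible ranking has $I>M-2t>M-k$. Such a ranking inverts all pairs with gap at least $k$, so it lies in $D^-\subseteq B$. This forces $|B|=m!$.

Now move $k+1$ to the top of the reverse of $\sigma^*$. The result lies in $D^-$ for the first step, so it is feasible, and it has $I=M-(m-k-1)$. Next move $\max Z-k$ to the top of $\sigma^*$. The result lies in $D^+$ for the last step, so it is infeasible, and it has $I\le m-k-1$. By (F1),
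$$M-(m-k-1)-t\le s<m-k-1+t.$$
This gives $\binom m2<2m-k-3\le2m-4$, which holds for no $m$. □

The bound is tight up to an additive 1, even for arbitrarily large overestimates.

**Theorem 4.3.** *For all integers $b\ge2$ and $j\ge1$ and every $\delta\in(0,1)$, there are a profile with $2t+1\le b+\delta$ and an informative estimate $s\ge t+j-\delta$ such that $b$ is the unique AVG winner and is first in every AVG ranking.*

*Proof.* Let $\sigma$ be $\sigma^*$ with $b$ moved to the top. Fix a rational $0<\theta\le\delta/(b-1)$. A $(1+\theta)/2$ fraction of the voters report $\sigma$, and the rest report $\sigma^*$. Then $2t=(1+\theta)(b-1)$. Put $s=H(\sigma)+j=t+j-\theta(b-1)$, and let $m\to\infty$.

Disagreeing with $\sigma$ raises $H$ by $\theta$ on a pair $\{x,b\}$ with $x<b$, and by 1 on any other pair. So $b$ is in the top $b+j$ positions throughout $B$. Making $j$ disjoint adjacent swaps in $\sigma$ below position $b$ gives $\Theta(m^j)$ feasible rankings with $b$ first. A feasible ranking in which $b$ is not first has at most $j-1$ inversions that avoid $b$, so by (F4) there are $O(m^{j-1})$ of them.

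Hence $b$ is first in a $1-o(1)$ fraction of $B$, and its average position tends to 1. It is the unique winner, and moving it to the top improves any ranking that places it lower. □

### 4.2 The Other Three Distances

**Theorem 4.4.** *Let $d$ be the footrule, maximum displacement or Cayley distance. For every $\delta>0$ and every $j$, there are a profile with $t<\delta$ and an estimate $s\ge t$ such that $|B|\le m!/2$ and every AVG winner has true position at least $j$.*

*Proof.* We may assume $j\ge10$. Write $D(\tau)=d(\sigma^*,\tau)$. Let a $1-\theta$ fraction of the voters report $\sigma^*$, and spread the rest evenly over a set $\Pi$ of rankings. For small rational $\theta>0$ we have $t<\delta$, and $H$ orders rankings first by $D$ and then by $d(\Pi,\cdot)$. Every nonempty initial segment of this weak order is the feasible set of some $s\ge t$.

*The Cayley distance.* We use long transpositions, as Benade et al. do in their Theorem 4.11. Let $m=j^2$, and let $\Pi$ consist of the transpositions of $x$ and $m$ for $x<j$. Distinct transpositions are at distance 2, so we can take $B=\{\sigma^*\}\cup\Pi$. Each $x<j$ has average position greater than $m/j=j$, while $j$ has average position $j$.

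*The maximum displacement distance.* Let $\Pi$ consist of the $j$ rankings obtained from $\sigma^*$ by moving one $x\le j$ to the bottom, and let $m\to\infty$. If $D(\tau)\le j$, the distance from $\tau$ to the ranking for $x$ is $m-\tau(x)$. So we can take $B=\{D<j\}\cup B_1$, where
$$B_1=\{\tau:D(\tau)=j,\ \tau(x)=x+j\text{ for all }x\le j\}.$$
Every ranking in $B_1$ has $j+1$ first. Let $U_j(v)$ count the rankings of $v$ alternatives with displacement at most $j$. Exchanging the first two blocks of $j$ alternatives shows that $|B_1|\ge U_j(m-2j)$. We claim that
$$U_{j-1}(v)\le j\,U_{j-1}(v-1)\qquad\text{and}\qquad U_j(v)\ge\frac{v-j}{2j}\,U_{j-1}(v).$$
For the first inequality, exchange alternative $v$ with the last-ranked alternative and delete it. This keeps displacements below $j$ and is at most $j$-to-one. For the second, move any $x\le v-j$ down to position $x+j$. Then $x$ is the only alternative displaced downward by $j$, and it had fewer than $2j$ possible previous positions.

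It follows that $|B_1|/U_{j-1}(m)\to\infty$. The position of $j+1$ is at most $2j+1$ throughout $B$, so its average position tends to 1 and it is the unique winner. Also $|B|\le(2j+1)^m\le m!/2$.

*The footrule distance.* Let $\Pi$ consist of all rankings with $j$ first, and let $m\to\infty$ through multiples of 4. Put $f(p)=\frac1{m-1}\sum_{p'=2}^m|p-p'|$. Up to an additive constant, $d(\Pi,\tau)=\tau(j)-f(\tau(j))$, which is strictly increasing in $\tau(j)$. So for any integer $v\ge0$ we can take $B$ to be
$$B_v=\{D<v\}\cup\{D=v,\ \tau(j)\le m/2\}.$$
For a uniformly random ranking, $D$ is asymptotically normal after standardization [Diaconis and Graham, 1977]. Hence there is $v_0$ such that $\{D\le v_0\}$ contains between a third and a half of all rankings.

Let $G$ be the set of rankings that place all of $1,\dots,j$ at positions at least $j$. At most $j^2m!/m$ rankings lie outside $G$. On $G$, permuting the alternatives $1,\dots,j$ preserves $D$.

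Fix $x<j$ and consider $\sum_{\tau\in B_v}(\tau(x)-\tau(j))$. Two members of $B_v$ that differ by exchanging $x$ and $j$ cancel. The remaining terms from $G$ are those with $D(\tau)=v$ and $\tau(j)\le m/2<\tau(x)$. Their sum $\alpha_v$ does not depend on $x$. The exchange changes $D$ by at most $2j$, so the remaining terms from outside $G$ number at most
$$\beta_v=|\{\tau\notin G:v-2j\le D(\tau)\le v\}|.$$
The whole sum is therefore at least $\alpha_v-m\beta_v$.

We have $\sum_vm\beta_v\le(2j+1)j^2\,m!$. On the other hand, consider the rankings in $G$ with $D\le v_0$ that place a member of $[j]$ in each of the top and bottom quarters. They make up at least a $1/3-2(3/4)^j-o(1)\ge1/5$ fraction of all rankings. By symmetry, at least $1/j^2$ of them have $j$ in the top quarter and $x$ in the bottom quarter. Thus
$$\sum_{v\le v_0}\alpha_v\ge\frac{m\cdot m!}{10j^2}.$$
For large $m$, some $v\le v_0$ has $\alpha_v>m\beta_v$. Over that $B_v$, alternative $j$ has a better average position than every $x<j$. □

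## 5 GOOD DECISIONS, FROM ANY DISPERSION PARAMETER

We return to the KT distance. An analyst who assumes the Mallows model with dispersion $\varphi\in(0,1)$ and a uniform prior obtains, from $n$ votes, the posterior
$$\mu(\tau)\propto\varphi^{nH(\tau)}=2^{-H(\tau)/u},\qquad\text{where now }u=\frac1{n\log_2(1/\varphi)}.$$
The parameter $\varphi$ is another guess at the noise. It too can be wrong, as can the model itself.

**Theorem 5.1.** *For every profile and every $\varphi\in(0,1)$, every alternative that is most likely to be first under $\mu$ has true position at most $2t+1$. Every ranking $\rho$ that minimizes $\mathbb E_{\tau\sim\mu}\,d(\rho,\tau)$ satisfies $d(\rho,\sigma^*)\le C't$, for an absolute constant $C'$.*

*Proof.* If $b>2t+1$, the bijection of Lemma 4.2 with $a=p=1$ strictly lowers $H$. So alternative 1 is more likely to be first than $b$.

For the second claim we revisit the three ranges of gaps.

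*Small gaps.* Lemma 3.3 holds with $|T|\le8t$, since a strict decrease in $H$ now strictly increases probability.

*Large gaps.* On the event in (1), the halving map lowers $H$ by at least $Y/2-2t\ge u(|S|+j)$. The event therefore has probability at most $2^{|S|}\cdot2^{-|S|-j}=2^{-j}$. The rest of the proof of Lemma 3.4 is unchanged.

*Intermediate gaps.* Consider an $\varepsilon$-clean pair with $\kappa=k/u\le96$. Lemma 3.6 gives $\mu(\text{near})\le12\varepsilon\,2^{5\kappa}\mu(\text{far})$. By (2),
$$\sum_{\tau\in\Omega}\big(\mu(\tau)-\mu(\bar\tau)\big)\ge\Big[1-2^{-\kappa/10}-12\varepsilon\,2^{5\kappa}\big(2^{4\varepsilon\kappa}-1\big)\Big]\mu(\text{far}).$$
Uniformly for $\kappa\in(0,96]$, the quantity $1-2^{-\kappa/10}$ is at least a constant times $\kappa$, and the subtracted term is $O(\varepsilon\kappa)$. So $a$ covers $b$ if $\varepsilon$ is a small enough absolute constant.

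The count in Section 3.4 now gives $P=O(t)$ exceptional pairs, and again $I(\rho)\le3P$. □

Nothing was assumed about $\sigma^*$ beyond the definition of $t$. Taking it to be a Kemeny ranking, that is, a minimizer of $H$, gives the following.

**Corollary 5.2.** *For every profile and every $\varphi\in(0,1)$, each Bayes-optimal ranking $\rho$ under KT loss satisfies $H(\rho)\le(C'+1)\min_\tau H(\tau)$.*

## 6 DISCUSSION

**Relation to the experiments.** Under KT, Benade et al. found that AVG and MAX perform almost identically when returning rankings, and that AVG withstands overestimates better when returning alternatives. Proposition 2.1 and Theorems 3.1 and 4.1 show the same pattern in the worst case. They also observed robustness under the other three metrics, on instances with four alternatives. Theorem 4.4, which uses many alternatives and many voters, shows that for winners this observation does not extend to a general guarantee.

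**Constants.** The constants $C$ and $C'$ given by our proofs are enormous, so these bounds determine only the order of growth. Theorem 4.3 shows that $C\ge2$, and we do not know the best value. Theorem 4.1 is meaningful on small instances. Lemma 3.3 also gives an explicit guarantee: every AVG ranking is perfectly ordered after at most $12t+4$ alternatives are deleted.

**Choice of metric.** For selecting a winner, KT is the only one of the four metrics under which AVG is safe against arbitrary informative overestimates. We have not determined how the AVG *ranking* behaves under the other three.

## REFERENCES

H. Azari Soufiani, D. C. Parkes, and L. Xia. 2014. A statistical decision-theoretic framework for social choice. In *Proceedings of NIPS*. arXiv:1410.7856.

G. Benade, A. Kahng, and A. D. Procaccia. 2017. Making right decisions based on wrong opinions. In *Proceedings of EC*.

D. Coppersmith, L. Fleischer, and A. Rudra. 2010. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *ACM Transactions on Algorithms* 6, 3.

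P. Diaconis and R. L. Graham. 1977. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society: Series B* 39, 2, 262–268.

B. Dutta and J.-F. Laslier. 1999. Comparison functions and choice correspondences. *Social Choice and Welfare* 16, 513–532.

C. Mao, J. Weed, and P. Rigollet. 2018. Minimax rates and efficient algorithms for noisy sorting. In *Proceedings of ALT*. arXiv:1710.10388.

A. D. Procaccia, S. J. Reddi, and N. Shah. 2012. A maximum likelihood approach for selecting sets of alternatives. In *Proceedings of UAI*. 695–704.

A. D. Procaccia, N. Shah, and Y. Zick. 2016. Voting rules as error-correcting codes. *Artificial Intelligence* 231, 1–16.

H. P. Young. 1988. Condorcet's theory of voting. *American Political Science Review* 82, 4, 1231–1244.
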